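# Charging for the Fire Construct: Conditionally Tight Bounds on Schedulers for the Nested Dataflow Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The Nested Dataflow (ND) model of Dinh, Simhadri and Tang extends fork-join programming with a "fire" construct, whose recursive rules describe partial dependencies. Their scheduling theorem does not charge for finding out which tasks are ready. We study what is possible when this cost is counted.

Assume the Orthogonal Vectors Hypothesis, and let the work $W$, span $D$ and processor count $p$ be polynomially related. For one fixed set of fire rules, we show that the best worst-case running time of a scheduler that is given the spawn tree and never violates a dependency is
$$\min\{\,W,\ W\sqrt{D/p}+D\,\},$$
up to a factor $W^{\varepsilon}$ for any fixed $\varepsilon>0$. Brent's bound would give $W/p+D$. When $p\le D^{1-\Omega(1)}$, no scheduler can even guarantee time $0.99W$. Under the same hypothesis, the bound of Dinh et al. is missed by a polynomial factor on some programs that are parallelizable, in their sense, at every cache size.

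We also prove, unconditionally, that the loss requires irregular spawn trees. If the tree is given in advance and has polylogarithmically many subtree shapes, then Brent's bound holds up to polylogarithmic factors for every fixed set of fire rules.

## 1 Introduction

A parallel programming model describes a directed acyclic graph (DAG) of dependencies without listing its edges. The description is useful when a scheduler can turn it into a fast execution. For fork-join programs, work stealing achieves expected time $O(T_1/p+T_\infty)$, where $T_1$ is the work and $T_\infty$ is the span [5]. This bound includes the scheduler's own steps.

Fork-join programs can contain dependencies that the underlying algorithm does not need. To remove them, Dinh, Simhadri and Tang [9] introduced the *fire* construct "$\leadsto$". A fire arrow between two tasks is rewritten, by finitely many rules, into arrows between their subtasks. For example, the rules
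$$\{\ \oplus1\leadsto\ominus1,\quad \oplus2\leadsto\ominus2\ \}$$
say that each half of the sink depends, recursively, on the corresponding half of the source. Dinh et al. use such rules to obtain linear span for several divide-and-conquer algorithms, and they analyze a space-bounded scheduler for the resulting programs. Their analysis explicitly excludes the overhead of tracking readiness, whose optimization they leave to future work.

A few rules can generate far more arrows than the program has instructions. This alone does not make scheduling hard. A scheduler may represent the arrows implicitly. It may also assume a dependency whenever it is in doubt, and look for parallelism elsewhere. A lower bound must therefore show that *no* useful supply of independent tasks is cheap to find. We prove such a bound and give a scheduler that matches it.

**Our Contributions:**

- **A square-root limit on speedup.** Assume the Orthogonal Vectors Hypothesis (OVH). For one fixed set of fire rules and polynomially related $W$, $D$ and $p$, no scheduler guarantees a speedup of $(1-\varepsilon)^{-1}\max\{1,W^{\varepsilon}\sqrt{p/D}\}$ on programs of work $W$ and span $D$ (Theorem 1). For example, take work $n^3$, span $n$ and $n^{0.99}$ processors. Brent's bound is $O(n^{2.01})$, but no scheduler guarantees time $0.99n^3$.

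- **A lower bound for parallelizable programs.** The scheduling theorem of [9] assumes *parallelizability*, which is a stronger condition than small span. Under OVH, for every rational parallelizability $\alpha\in(0,1)$, its bound cannot be extended to include the overhead (Theorem 2). The gap is polynomial when the processor count is close to the largest that $\alpha$ allows.

- **A matching scheduler.** For every fixed set of rules, a scheduler that is given the spawn tree and a bound $D$ on the span matches Theorem 1 (Theorem 3).

- **Small overhead for regular trees.** If the given spawn tree has $\Delta$ subtree shapes, Brent's bound holds up to a factor $\Delta^{O(1)}$ and logarithms, whatever the rules are (Theorem 4). Regular divide-and-conquer has $\Delta=O(\log n)$. The proof builds a small task graph with exactly the right dependencies. For general trees, such a graph can require nearly quadratic size (Proposition 6).

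The last two items need no hypothesis. Our upper bounds concern time on a PRAM and make no claim about cache misses. Our lower bounds do not contradict the theorem of [9]; they show that the cost it omits cannot in general be made small.

## 2 Nested Dataflow Model with Scheduling Costs

A *rule system* is a finite set of *fire types*. Each type has finitely many rules $\oplus x\overset{\sigma}{\leadsto}\ominus y$, where $\sigma$ is a type and $x,y\in\{1,2\}^*$ are *pedigrees*. We write $\Lambda$ for the empty pedigree. The parallel construct "$\parallel$" is the type with no rules. The serial construct "$;$" has the four rules $\oplus i\,;\ominus j$ with $i,j\in\{1,2\}$. The rule system is always of constant size.

A *program* is a full binary *spawn tree* whose internal nodes are labeled by types. Its subtrees are *tasks*. Its leaves are *strands*, pieces of serial code with positive integer lengths. For a node $u$, let $ux$ be the node reached by following the pedigree $x$ downward from $u$, stopping early if a strand is reached.

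**DAG Rewriting System.** An internal node $f$ of type $\tau$ creates the *arrow* $(f1,\tau,f2)$. An arrow $(u,\tau,v)$ and a rule $\oplus x\overset{\sigma}{\leadsto}\ominus y$ of $\tau$ create the arrow $(ux,\sigma,vy)$. The *algorithm DAG* has an edge from strand $u$ to strand $v$ if there is an arrow $(u,\tau,v)$ whose type has at least one rule. All edges point from left to right, so running the strands in that order is always safe.

**Work and Span.** The work $T_1$ is the total length of the strands plus the number of internal nodes. The span $T_\infty$ is the largest total length of a path in the algorithm DAG plus the height of the tree. The second term in each case accounts for spawning, and is of lower order in the programs used for Theorem 1.

**Schedulers.** A scheduler is a possibly randomized algorithm for a $p$-processor CRCW PRAM with words of logarithmic size. It receives the whole spawn tree in preorder, with labels and strand lengths. Running a strand occupies one processor for as many steps as the strand's length. On *every* program over its rule system, the scheduler may start a strand only after all its predecessors have finished. Thus speculation with rollback is excluded, as it is in [9]. The scheduler is otherwise unrestricted, and its running time counts all steps until the last strand finishes.

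The notation $\tilde O$ hides factors polylogarithmic in the input parameters. Logarithms are to base 2.

A *task graph* is an explicitly listed DAG whose vertices are strands and auxiliary vertices of length 1. We use the following standard form of the bound of Graham and Brent [7, 12].

**Lemma 1.** *A task graph with $Z$ vertices and edges, total length $W$, and longest path $D$ can be executed in time $\tilde O((Z+W)/p+D)$, including overhead.*

*Proof.* Replace large fan-ins and fan-outs by binary trees of auxiliary vertices. The case $p=1$ is trivial; otherwise reserve half of the processors for bookkeeping. In phases of $O(\log p)$ steps, they use prefix sums to queue newly ready vertices and hand them to idle processors. This is a greedy schedule with lengths rounded up to whole phases. ∎

**Hardness Assumption.** The *Orthogonal Vectors* problem asks whether two lists of $n$ vectors in $\{0,1\}^d$ contain a pair, one from each list, with no common 1.

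> **OVH.** For every $\delta>0$ there is a constant $c$ such that no bounded-error randomized algorithm solves Orthogonal Vectors with $d=c\log n$ in time $O(n^{2-\delta})$.

OVH follows from the randomized Strong Exponential Time Hypothesis [14, 20]. We identify vectors with pedigrees by $0\mapsto1$ and $1\mapsto2$. Two pedigrees of equal length are then *orthogonal* if no position holds a 2 in both.

## 3 Hard Programs in the ND Model

An *instance* with parameters $(m,S,w,d)$ consists of $m$ *jobs*. Job $i$ has two sets $A_i,B_i\subseteq\{1,2\}^d$, each of size at most $w$. The jobs are divided into $\ell=m/S$ *batches* of $S$ consecutive jobs, where $m$ and $S$ are powers of two.

Job $i$ *blocks* job $j$ if $i$ is in an earlier batch than $j$ and $A_i\times B_j$ contains an orthogonal pair. The instance is *clean* if no set $A_i\times B_j$ contains an orthogonal pair.

We turn each job into one long strand, so that blocking becomes dependence. Some care is needed because fire rules cannot inspect the tree. They also attach arrows to the unused leaves of a binary trie, and we must keep those arrows away from the long strands.

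**Fire Rules.** Besides "$;$", we use two recursive types:
$$\mathrm{EQ}=\{\oplus1\overset{\mathrm{EQ}}{\leadsto}\ominus1,\ \ \oplus2\overset{\mathrm{EQ}}{\leadsto}\ominus2\},$$
$$\mathrm{OV}=\{\oplus1\overset{\mathrm{OV}}{\leadsto}\ominus1,\ \ \oplus1\overset{\mathrm{OV}}{\leadsto}\ominus2,\ \ \oplus2\overset{\mathrm{OV}}{\leadsto}\ominus1\}.$$
The first is the matrix multiplication rule of [9]. An EQ arrow between trees of the same shape joins exactly the corresponding leaves. An OV arrow joins two leaves of equal depth exactly when their pedigrees are orthogonal.

**Modules.** A *module* is a task with an *inbox* at pedigree $1$ and an *outbox* at pedigree $22$. Each box is a tree of unit strands composed with "$\parallel$". Write $e$ for a fresh unit strand. The basic modules are
$$\mathrm{Dead}=e\parallel(e\parallel e),\qquad \mathrm{Wire}(s)=e\,;(s\,;e),$$
where $s$ is a strand.

Let $X$ and $Y$ be modules with inboxes $I_X,I_Y$ and outboxes $O_X,O_Y$. We combine them into a module
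$$I\leadsto\big((X\leadsto Y)\leadsto O\big)$$
in one of five ways. In the columns for $I$ and $O$, the name of a box denotes a fresh copy of it.

| Operation | Inbox $I$ | Outbox $O$ | Arrow from $O_X$ to $I_Y$ |
|---|---|---|---|
| Gather | $I_X\parallel I_Y$ | one strand, a copy of both $O_X$ and $O_Y$ | none |
| Scatter | one strand, a copy of both $I_X$ and $I_Y$ | $O_X\parallel O_Y$ | none |
| Chain | $I_X$ | $O_Y$ | EQ |
| Pack | $(I_X\parallel I_Y)\parallel e$ | $(O_X\parallel e)\parallel(O_Y\parallel e)$ | none |
| Test | as in Pack | as in Pack | OV |

Gather requires $O_X$ and $O_Y$ to be single strands. Scatter requires this of $I_X$ and $I_Y$, and Chain of $O_X$ and $I_Y$. Every copy of an inbox has an EQ arrow *to* its original. Every copy of an outbox has an EQ arrow *from* its original.

Each operation produces these arrows with three fixed, nonrecursive types. For Test, from left to right, they are
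$$\{\oplus11\overset{\mathrm{EQ}}{\leadsto}\ominus111,\ \oplus12\overset{\mathrm{EQ}}{\leadsto}\ominus121\},\qquad \{\oplus22\overset{\mathrm{OV}}{\leadsto}\ominus1\},$$
$$\{\oplus122\overset{\mathrm{EQ}}{\leadsto}\ominus11,\ \oplus222\overset{\mathrm{EQ}}{\leadsto}\ominus21\}.$$
The other operations change only the middle arrow and which copies appear where. Let $\mathcal R_0$ be the resulting rule system.

**The Program.** For $B\subseteq\{1,2\}^d$, write $B/i=\{y: iy\in B\}$ and define
$$\mathrm{In}(B)=\begin{cases}\mathrm{Dead}&\text{if }B=\emptyset,\\ \mathrm{Wire}(e)&\text{if }B=\{\Lambda\},\\ \mathrm{Gather}(\mathrm{In}(B/1),\mathrm{In}(B/2))&\text{otherwise.}\end{cases}$$
Define $\mathrm{Out}(A)$ in the same way with Scatter in place of Gather. Job $i$ becomes the module
$$\mathrm{Chain}\big(\mathrm{Chain}(\mathrm{In}(B_i),\mathrm{Wire}(s_i)),\ \mathrm{Out}(A_i)\big),$$
where the *core* $s_i$ is a strand of length $L$. Combine the $m$ job modules along a complete binary tree, using Pack inside batches and Test above them. Call the result $H$.

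**Lemma 2.** *The program $H$ has the following properties.*

*(a) It has height $O(d+\log m)$ and $O(mwd(d+\log m))$ nodes.*

*(b) If $i$ blocks $j$, its algorithm DAG has a path from $s_i$ to $s_j$.*

*(c) If the instance is clean, every path contains at most one core and $O(d+\log m)$ other strands.*

*Proof.* Modules are nested $O(d+\log m)$ deep. Each level adds $O(1)$ to the height, and the boxes at one level have $O(mwd)$ nodes in total. This proves (a).

Ignore the edge from inbox to outbox in each Wire, since it only bypasses the middle strand. Call an edge *plain* if it does not come from an OV arrow. By induction, the inbox leaves of $\mathrm{In}(B)$ that reach its outbox are exactly those with pedigrees in $B$. Likewise, the outbox leaves of $\mathrm{Out}(A)$ reached from its inbox are exactly those with pedigrees in $A$.

Now take a module made of $2^k$ jobs, in which job $i$ has position $a_1\cdots a_k\in\{1,2\}^k$. By the definitions of Pack and Test, along plain edges:

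- $s_i$ reaches exactly the outbox leaves $a_11\,a_21\cdots a_k1\,x$ with $x\in A_i$;
- $s_i$ is reached from exactly the inbox leaves $1a_1\,1a_2\cdots1a_k\,y$ with $y\in B_i$.

Consider $\mathrm{Test}(X,Y)$ with job $i$ in $X$ and job $j$ in $Y$. A pedigree of the first kind for $i$ and one of the second kind for $j$ have equal length, and their first $2k$ positions contain no common 2. So the OV arrow joins them exactly when $x$ and $y$ are orthogonal. This proves (b).

For (c), call a strand *inbound* if it lies in some $\mathrm{In}(B_i)$, or in the inbox of a module that contains a core. Define *outbound* strands symmetrically. Every strand is inbound, outbound or a core. Plain edges have one of the forms
$$\text{inbound}\to\text{inbound},\quad\text{inbound}\to\text{core},\quad\text{core}\to\text{outbound},\quad\text{outbound}\to\text{outbound}.$$
OV edges go from outbound to inbound strands.

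Hence exactly one OV edge lies between consecutive cores $s_i,s_j$ on a path. It belongs to a $\mathrm{Test}(X,Y)$ with $i$ in $X$ and $j$ in $Y$, so $i$ blocks $j$ by the analysis above. In a clean instance a path therefore has at most one core, and at most two OV edges.

Finally, a path of plain edges has $O(d+\log m)$ strands. It gains at most two strands per module, and it visits both $X$ and $Y$ only in the two Chain operations of a job. ∎

## 4 Lower Bounds on Schedulers for the ND Model

Throughout this section, $W$ ranges over powers of two. The main result is the following.

**Theorem 1.** *Assume OVH. Fix rationals $\kappa,\varepsilon\in(0,1)$ and $\pi>0$, and put $D=\lceil W^{\kappa}\rceil$ and $p=\lceil W^{\pi}\rceil$. There is no scheduler that, for all large $W$, executes every $\mathcal R_0$-program of work at most $W$, span at most $D$ and height at most $\log^2W$ on $p$ processors in expected time at most*
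$$\frac{(1-\varepsilon)\,W}{\max\{1,\ W^{\varepsilon}\sqrt{p/D}\}}.$$
*This holds even if the scheduler is told $W$ and $D$.*

The proof has two steps. First, a schedule that is noticeably faster than running the batches in turn certifies that many pairs of jobs from a fixed test set do not block each other. The scheduler chooses these pairs, and it might choose only easy ones. Second, we fill the jobs randomly so that every pair it could choose tells us something new.

**Rankings.** A *ranking* of an instance assigns an integer $r_i$ to each job so that $r_i<r_j$ whenever $i$ blocks $j$. Numbering the batches gives a ranking with $\ell$ values. A ranking is *$\eta$-short* if it takes at most $(1-\eta)\ell$ values.

The next lemma adapts the standard two-hop argument from monotonicity testing [2, 10].

**Lemma 3.** *There is an explicit set $E$ of at most $mS\log m$ pairs $(i,j)$, each with $i$ in an earlier batch than $j$, with the following property. If integers $r_1,\dots,r_m$ take at most $(1-\eta)\ell$ values, then $r_j\le r_i$ for at least $\eta mS/2$ pairs $(i,j)\in E$.*

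*Proof.* Build a graph $G$ on the batches. Join the middle batch to every other batch, and recurse on the batches to each side of it. Direct all edges from left to right. Then $G$ has at most $\ell\log\ell$ edges, and any two batches are joined by a directed path of at most two edges. Let $E$ contain the $S^2$ pairs of jobs corresponding to each edge.

Choose a uniformly random job from each batch. Call an edge of $G$ *bad* if its chosen jobs $i<j$ have $r_j\le r_i$. By the two-edge property, the chosen values increase strictly along the batches that touch no bad edge. There are at most $(1-\eta)\ell$ such batches, so at least $\eta\ell/2$ edges are bad. The expected number of bad edges is the number of pairs in $E$ with $r_j\le r_i$, divided by $S^2$. That number of pairs is therefore at least $\eta\ell S^2/2=\eta mS/2$. ∎

Checking all of $E$ by brute force takes time $\tilde O(mSw^2)$. We now show that a short ranking cannot be found polynomially faster.

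**Lemma 4 (Ranking Lemma).** *Fix $\eta,\gamma\in(0,1)$. Let $m,S,w$ be polynomially bounded functions of $W$, computable in time polynomial in $W$, with $w\ge W^{\gamma}$. Suppose that a randomized sequential procedure has the following properties for every constant $c$, on instances with $d\le c\log W$ and $W$ large enough:*

1. *It takes time $\tilde O(mSw^2W^{-\gamma})$.*
2. *It always either reports failure or returns an $\eta$-short ranking.*
3. *On a clean instance it returns a ranking with probability at least $\eta$.*

*Then OVH is false.*

*Proof.* Put $k=\lceil W^{\gamma/4}\rceil$ and $g=\lfloor w/k\rfloor$. Choose an integer constant $C$ such that $4(mk)^2w/\eta\le W^C$ for large $W$, and such that the parameters can be computed in time $W^C$. Given two lists of $n$ vectors of dimension $O(\log n)$, let $W$ be the largest power of two with $W^C\le n$.

Split each list into $q=\lceil n/g\rceil$ groups of at most $g$ vectors. Then
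$$q\ge 4(mk)^2/\eta,\qquad q=O(nk/w).$$
A *cell* is a pair of groups, one from each list. We keep a table in which each of the $q^2$ cells is *open* or *closed*. All cells start open, and a closed cell will never contain an orthogonal pair.

*One round.* For each job $i$ and each $t\le k$, draw a group $a_{i,t}$ of the first list and a group $b_{i,t}$ of the second, all uniformly and independently. Set
$$A_i=\bigcup_t a_{i,t},\qquad B_i=\bigcup_t b_{i,t}.$$
Run the procedure on this instance. If it returns a ranking, then for every $(i,j)\in E$ with $r_j\le r_i$, close the $k$ cells $(a_{i,t},b_{j,t})$. This is safe because $i$ does not block $j$.

*Progress.* Put $\phi=\ln(4m^2/\eta)/k$. Suppose that the lists contain no orthogonal pair and that more than $\phi q^2$ cells are open when a round starts. Consider three events.

- The procedure fails. The instance is clean, so this has probability at most $1-\eta$.
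- Some group is drawn twice. This has probability at most $(mk)^2/q\le\eta/4$.
- For some pair $(i,j)$, all $k$ cells $(a_{i,t},b_{j,t})$ are already closed. For a fixed pair these cells are independent and uniform, so this has probability at most $m^2e^{-\phi k}=\eta/4$.

With probability at least $\eta/2$, none of the events occurs. In that case each pair in $E$ has an open cell, and different pairs have different cells. By Lemma 3, the round closes at least $\eta mS/2$ open cells. So the expected number of rounds until at most $\phi q^2$ cells are open is at most
$$R=\frac2\eta\left\lceil\frac{2q^2}{\eta mS}\right\rceil=O\!\left(\frac{q^2}{mS}\right).$$

*The algorithm.* Run $\lceil3R\rceil$ rounds. If more than $\phi q^2$ cells remain open, answer that an orthogonal pair exists. Otherwise search the open cells by brute force. If an orthogonal pair exists, its cell stays open and the answer is correct. If none exists, Markov's inequality bounds the error probability by $1/3$.

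*Running time.* A round costs $\tilde O(mSw^2W^{-\gamma}+mw+mSk)$. Since $k\le w$, the table and all the rounds cost
$$\tilde O\big(q^2(w^2W^{-\gamma}+w)\big)=\tilde O\big(n^2k^2(W^{-\gamma}+1/w)\big)=\tilde O(n^2W^{-\gamma/2}).$$
The final search costs $\tilde O(\phi q^2g^2)=\tilde O(n^2W^{-\gamma/4})$. The total is $\tilde O(n^{2-\gamma/(4C)})$. The exponent does not depend on the constant in the dimension, which contradicts OVH. ∎

*Proof of Theorem 1.* Suppose that such a scheduler exists. Let $m$ be the power of two with $2W/D\le m<4W/D$, and put
$$\mu=\max\{1,W^{\varepsilon}\sqrt{p/D}\},\qquad \gamma=\tfrac12\min\{\varepsilon,\kappa\},$$
$$L=\lfloor(1-\varepsilon/4)W/m\rfloor,\qquad w=\lceil DW^{-\gamma}\rceil.$$
Let $S$ be the largest power of two that is at most $\min\{\mu,m\}$. For large $W$ we have $L\le D/2$, $mL\ge(1-\varepsilon/2)W$ and $w\ge W^\gamma$.

Take an instance with $d=O(\log W)$ and build $H$. By Lemma 2, it has $\tilde O(mw)=o(W)$ nodes and height $O(\log W)$. Its work is therefore at most $W$. If the instance is clean, its span is at most $L+O(\log W)\le D$, so the scheduler's time bound applies.

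If $\mu\ge m$, that time bound is less than the length of one core, which is impossible. So assume $\mu<m$, and hence $\mu/2<S\le\mu$.

Simulate the scheduler on $H$ for $F=(1-3\varepsilon/4)W/\mu$ steps. If it has not finished, report failure. Otherwise return $r_i=\lfloor t_i/L\rfloor$, where $t_i$ is the start time of $s_i$. We check the conditions of Lemma 4 with $\eta=\varepsilon/4$.

If $i$ blocks $j$, then $t_j\ge t_i+L$ by Lemma 2(b), so $r$ is a ranking. Since $0\le t_i\le F-L$, its number of values is at most
$$\frac FL\le\frac{1-3\varepsilon/4}{1-\varepsilon/2}\cdot\frac m\mu\le(1-\eta)\,\ell .$$
On a clean instance, Markov's inequality shows that the simulation finishes with probability at least $1-(1-\varepsilon)/(1-3\varepsilon/4)\ge\eta$.

Building $H$ and simulating the PRAM take time $\tilde O(mw+pF)$. Since $p\le\mu^2DW^{-2\varepsilon}$,
$$pF\le\mu WD\,W^{-2\varepsilon},\qquad\text{whereas}\qquad mSw^2=\Theta(\mu WD\,W^{-2\gamma}).$$
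As $2\varepsilon\ge3\gamma$ and $w\ge W^\gamma$, the time is $\tilde O(mSw^2W^{-\gamma})$. Lemma 4 now contradicts OVH. ∎

If $\pi<\kappa$, the denominator in Theorem 1 equals 1 for every small enough $\varepsilon$. No fixed fraction of the work can then be saved in the worst case.

**Parallelizability.** The scheduling theorem of [9] is stated in terms of the *effective cache complexity* $\widehat Q_\alpha$, adapted from [3]. We need it only for programs in which each strand is a single instruction that touches its own memory word. The size $|t|$ of a task $t$ is then its number of strands.

A task is *$M$-maximal* if it is maximal under inclusion among tasks of size at most $M$. Truncate the spawn tree at the $M$-maximal tasks. A path in the algorithm DAG of the truncated tree is an *$M$-chain*.

**Definition.** Such a program with $W$ strands is *$\alpha$-parallel* if, for every $M\ge1$ and every $M$-chain $t_1,t_2,\dots$,
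$$\sum_i\big\lceil|t_i|^{1-\alpha}\big\rceil\le\big\lceil W^{1-\alpha}\big\rceil.$$

The two sides are the depth-dominated and work-dominated terms in the definition of $\widehat Q_\alpha$ in [9]. So an $\alpha$-parallel program has $\widehat Q_\alpha=O(W)$ at every cache size. Consider $p=W^{\alpha'}$ processors with $\alpha'<\alpha$, private caches of constant size, and constant miss cost. The running time bound of [9] is then $O(W/p)$. For $\alpha'$ close to $\alpha$, the next theorem shows that this cannot be attained once overhead is counted.

**Theorem 2.** *Assume OVH, and fix a rational $\alpha\in(0,1)$. There is no scheduler that, for all large $W$, executes every $\alpha$-parallel $\mathcal R_0$-program with $W$ strands on $\lceil W^\alpha\rceil$ processors in expected time at most $W^{1-\alpha+\alpha(1-\alpha)/40}$.*

*Proof.* Put $\beta=\alpha(1-\alpha)/20$. Choose the following parameters, each rounded down to a power of two:
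$$L\approx\tfrac14W^{1-\alpha},\quad K\approx W^{0.1(1-\alpha)},\quad w\approx W^{0.85(1-\alpha)},\quad m\approx W^{0.9\alpha},\quad \ell\approx W^{\beta}.$$
Let $S=m/\ell$ and $d=O(\log W)$.

A *block* is a complete binary tree of unit strands composed with "$;$". In $H$, replace each core by a block of $L$ strands and every other strand by a block of $K$ strands. The result $H'$ has $mL+\tilde O(mwK)=O(W^{1-0.1\alpha})$ strands. Compose $H'$ in parallel with a balanced "$\parallel$" tree to obtain a program $H''$ with exactly $W$ strands.

Appendix A proves two facts. If $i$ blocks $j$, the whole core of $i$ precedes the whole core of $j$ (Claim 7). If the instance is clean, $H''$ is $\alpha$-parallel (Claim 8).

Suppose that the scheduler exists, and simulate it on $H''$ for $\ell L/2=\Theta(W^{1-\alpha+\beta})$ steps. On a clean instance it finishes with probability at least $1/2$. Whenever it finishes, the start times of the cores give a $\frac12$-short ranking $r_i=\lfloor t_i/L\rfloor$, as before. The simulation takes time $\tilde O(W^{1+\beta})$, whereas
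$$mSw^2=(mw)^2/\ell=\Omega(W^{1.7-\beta}).$$
Since $\beta\le1/80$, Lemma 4 applies with $\gamma=(1-\alpha)/2$ and contradicts OVH. ∎

## 5 Schedulers with Provable Overhead

**General Programs.** The lower bound suggests examining about $\sqrt{pD}$ nodes at a time. This is enough to match it.

**Theorem 3.** *For every rule system there is a deterministic scheduler that, given the spawn tree and a number $D$ with $T_\infty\le D\le T_1$, takes time*
$$\tilde O\big(\min\{T_1,\ T_1\sqrt{D/p}+D\}\big).$$
*It respects all dependencies even if $D<T_\infty$.*

*Proof.* If $p<D$, run the strands from left to right. Otherwise put $\omega=\lceil\sqrt{pD}\rceil$ and cut the preorder list of nodes into *windows* of $\omega$ nodes. Execute the windows one after another. Since all edges point to the right, only the edges inside the current window need to be found.

Let $V$ consist of the nodes of the window and their ancestors. An ancestor outside the window is an ancestor of the window's first node. The height is at most $D\le\omega$, so $|V|\le2\omega$.

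An arrow between nodes of $V$ is derived only through arrows between their ancestors, which also lie in $V$. We can therefore find these arrows by breadth-first search over the $O(\omega^2)$ triples $(u,\tau,v)$ with $u,v\in V$. Each triple has $O(1)$ successors.

A shortest derivation has $O(D)$ steps. Indeed, at most $2D$ steps move an endpoint, and no type repeats while both endpoints stay fixed. The search thus takes time $\tilde O(\omega^2/p+D)=\tilde O(D)$.

By Lemma 1, a window with work $W'$ is then executed in time $\tilde O(W'/p+D)$. There are at most $T_1/\omega+1$ windows, so the total is $\tilde O(T_1/p+T_1D/\omega+D)$. ∎

**Regular Programs.** The *shape* of a task is its ordered tree, without labels or lengths. Suppose that a program has finitely many procedures, and that the shape of a call depends only on the procedure and on a size parameter that halves at each level. It then has $O(\log n)$ shapes. For $n$ a power of two, this covers the matrix multiplication, triangular solver, Cholesky, Floyd-Warshall and LCS programs of [9].

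Few shapes do not imply few arrows. An OV arrow between complete trees with $n$ leaves already yields $n^{\log 3}$ edges. Nevertheless, Brent's bound can be recovered for any rules.

**Theorem 4.** *For every rule system there is a deterministic scheduler that, given a spawn tree with $N$ nodes and $\Delta$ distinct subtree shapes, takes time*
$$\tilde O\big((T_1+N\Delta^5)/p+\Delta T_\infty\big).$$
*In particular, the time is $\tilde O(T_1/p+T_\infty)$ when $\Delta$ is polylogarithmic.*

The idea is to convert the pedigree of a source leaf into that of a sink leaf piece by piece, as in Yates's algorithm [22], with one auxiliary vertex for each intermediate string. Converting from the top down can create quadratically many strings, because the rules may descend much faster in the sink than in the source. We instead start in the middle and wrap around, choosing the starting point as in the cycle lemma [11]. Below, $|s|$ is the number of leaves of a shape $s$.

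**Lemma 5.** *Let $X$ and $Y$ be tasks whose subtrees have at most $\Delta$ shapes in total, and let $\tau_0$ be a type. There is a DAG consisting of the leaves of $X$ as sources, the leaves of $Y$ as sinks, and auxiliary vertices, such that:*

- *$u\in X$ reaches $v\in Y$ exactly when the arrow $(X,\tau_0,Y)$ yields the edge $u\to v$;*
- *it has $O(\Delta^4(|X|+|Y|))$ vertices and edges, and every path has $O(\Delta)$ vertices.*

*Proof.* Let $\bullet$ be the shape of a strand. For shapes $s$ and $s'$, let $P(s,s')$ be the set of pedigrees in $s$ of subtrees with shape $s'$. These subtrees are disjoint, so
$$|P(s,s')|\le|s|/|s'|.\tag{1}$$

A *state* is a triple $z=(s,\tau,t)$ of a shape, a type and a shape. There are $O(\Delta^2)$ states. The *initial* state is $z_0=(X,\tau_0,Y)$. A state is *final* if $s=t=\bullet$ and $\tau$ has a rule.

Applying a rule leads to a new state and *reads* the pair of pedigrees actually followed in $s$ and $t$. A *move* is any number of applications that read $(\Lambda,\Lambda)$, followed by one that does not. We identify moves from the same state that end with the same rule, so each state has $O(1)$ moves.

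The arrow yields $u\to v$ exactly when some sequence of moves from $z_0$ to a final state reads the pedigrees of $u$ and $v$. Every move lowers the sum of the heights of $s$ and $t$. Heights are less than $\Delta$, so a sequence has fewer than $2\Delta$ moves.

*Vertices.* Define $\rho(s,\tau,t)=|s|/|t|$. For each *pivot* state $z^*=(s^*,\tau^*,t^*)$ we create a separate set of auxiliary vertices. For every state $z=(s,\tau,t)$ with $\rho(z)\le\rho(z^*)$, it contains
$$[z;a,b,c]\qquad\text{for } a\in P(X,s^*),\ b\in P(t^*,t),\ c\in P(s,\bullet),$$
$$\langle z;a,b,c\rangle\qquad\text{for } a\in P(Y,t),\ b\in P(s,s^*),\ c\in P(t^*,\bullet).$$
For fixed $z^*$ and $z$, inequality (1) bounds the numbers of these vertices by
$$\frac{|X|}{|s^*|}\cdot\frac{|t^*|}{|t|}\cdot|s|=|X|\frac{\rho(z)}{\rho(z^*)}\le|X|,\qquad \frac{|Y|}{|t|}\cdot\frac{|s|}{|s^*|}\cdot|t^*|=|Y|\frac{\rho(z)}{\rho(z^*)}\le|Y|.$$

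*Edges.* For each pivot, add the following edges whenever both ends exist:

1. leaf $ac$ of $X\ \to\ [z^*;a,\Lambda,c]$;
2. $[z;a,b,xc]\to[z';a,by,c]$, for each move from $z$ to $z'$ that reads $(x,y)$;
3. $[z;a,b,\Lambda]\to\langle z_0;\Lambda,a,b\rangle$, for each final $z$;
4. $\langle z;a,xb,c\rangle\to\langle z';ay,b,c\rangle$, for each move from $z$ to $z'$ that reads $(x,y)$;
5. $\langle z^*;a,\Lambda,c\rangle\ \to$ leaf $ac$ of $Y$.

An auxiliary vertex has $O(1)$ outgoing edges and at most one incoming edge of kind 1. This gives the size bound. Edges of kinds 2 and 4 follow moves, which gives acyclicity and the bound on paths.

*Correctness.* Take a path from a leaf $u=ac$ to a leaf $v$, with pivot $z^*$. Its edges of kind 2 follow moves from $z^*$ to a final state, reading some pair $(c,b)$. Its edges of kind 4 follow moves from $z_0$ to $z^*$, reading some pair $(a,a')$, and $v=a'b$. Performing the second sequence before the first leads from $z_0$ to a final state and reads $(ac,a'b)=(u,v)$.

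Conversely, take a sequence of moves from $z_0$ to a final state that reads $(u,v)$. Choose as pivot a state on it that maximizes $\rho$. Every state of the sequence then satisfies $\rho(z)\le\rho(z^*)$, so all the required vertices exist. The moves after the pivot give edges of kind 2, and those before it give edges of kind 4. Together with one edge of each other kind, they form a path from $u$ to $v$. ∎

*Proof of Theorem 4.* Apply Lemma 5 at every internal node and take the union. A leaf has fewer than $\Delta$ ancestors, so this task graph has size $O(N\Delta^5)$. It enforces exactly the dependencies of the program, and its longest path has length $O(\Delta T_\infty)$.

To build it, name the shapes bottom-up in $\Delta$ rounds of sorting. List the sets $P(s,s')$ by scanning one representative of each shape. Store a pedigree as the preorder offset of its node, so that concatenation becomes addition. Each vertex then has a name of $O(1)$ words, from which its edges can be computed. Prefix sums enumerate the vertices, and sorting links the edges. This takes time $\tilde O(N\Delta^5/p+\Delta)$, and Lemma 1 completes the proof. ∎

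**Limits of Exact Task Graphs.** A task graph *realizes* a program if it has the same reachability between strands as the algorithm DAG. A realizing graph with $Z$ edges gives a circuit of at most $Z$ binary OR gates for the dependency matrix between the two sides of a single fire construct, when all other nodes are "$\parallel$".

For an OV arrow between complete trees with $n$ leaves, this is the disjointness matrix, which needs $\frac12n\log n$ gates [6, Theorem 11]. So some logarithmic overhead in Lemma 5 is necessary. Without regularity, the size can be nearly quadratic.

**Proposition 6.** *For infinitely many $N$ there is a program with $N$ nodes, height $O(\log^2N)$, one OV construct and otherwise only "$\parallel$", for which every realizing task graph has $\Omega(N^2/\log^6N)$ edges.*

*Proof.* We use the bound of Nechiporuk and others [6, Lemma 1]: a Boolean matrix with $J$ ones and no all-ones $t\times t$ submatrix needs $\Omega(J/t^2)$ OR gates.

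Draw two lists of $n$ vectors of dimension $d=\lceil4\log^2n\rceil$, setting each coordinate to 1 independently with probability $1/\log n$. A pair is orthogonal with probability $(1-1/\log^2n)^d=\Omega(1)$. So with constant probability there are $\Omega(n^2)$ orthogonal pairs. Two vectors coincide with probability at most $n^{-4}$, so all are distinct with probability $1-o(1)$.

Put $t=\lceil5\log n\rceil$. If $t$ vectors of one list are all orthogonal to $t$ vectors of the other, then one of these two sets vanishes on at least $d/2$ common coordinates. A random vector vanishes on a fixed set of that size with probability at most $n^{-2}$. The probability of such a submatrix is therefore at most $2\cdot2^d\,n^t\,n^{-2t}=o(1)$.

Fix lists with all three properties. Complete their tries to full binary "$\parallel$" trees and join the two trees by OV. Then $N=O(n\log^2n)$, and every realizing graph has $\Omega(n^2/\log^2n)$ edges. ∎

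## 6 Related Work and Comparison

**Nested Dataflow and Its Schedulers.** The fire construct [9] formalizes ideas from cache-oblivious wavefront algorithms [18]. Tang [17] designs further ND algorithms and measures them by work and span, appealing to Brent's theorem. Chowdhury et al. [8] give provably efficient schedules for recursive wavefront versions of dynamic programs. We know of no earlier bound for general ND programs that charges for evaluating the fire rules. Theorems 1 and 4 show that, as a predictor of time, work-span analysis fails for the full model under OVH but is sound up to polylogarithmic factors for regular trees known in advance.

**Futures, Synchronization Variables and Task Graphs.** Provably efficient implementations that include their own overhead are known for futures [13], synchronization variables [4] and explicit task graphs [1]. In these models the program pays for each dependency that it creates. Fire rules describe dependencies that the work does not count, and Theorem 1 quantifies what this succinctness can cost. The practical expense of computing dependencies between tasks is discussed, for example, in [19].

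**Conditional Lower Bounds.** The closest lower bounds that we know use Orthogonal Vectors to show that detecting or predicting data races in a trace can require nearly quadratic time [15, 16]. There the algorithm must decide whether a particular kind of pair exists. A scheduler need not decide any given dependency, and it may examine only a vanishing fraction of all pairs. Lemmas 3 and 4 are needed to handle this freedom. Splitting an Orthogonal Vectors instance into groups is standard, and bundling random subproblems is in the spirit of direct-product amplification [21].

**Circuits for Structured Matrices.** Lemma 5 extends the Yates construction [22] to rules that descend at different rates in trees that need not be complete. Proposition 6 is a direct application of a classical circuit bound. It remains open whether the task graph of Lemma 5 can be built as a data-dependent tree unfolds, and whether it can be combined with the cache guarantees of a space-bounded scheduler.

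## Appendix A: Parallelizability Calculations

We use the programs and parameters from the proof of Theorem 2.

**Claim 7.** *If $i$ blocks $j$, then in $H''$ every strand of the core of $i$ precedes every strand of the core of $j$.*

*Proof.* Take the path in Lemma 2(b). Each of its EQ and OV edges comes from an arrow whose pedigrees end exactly at the two strands. In $H'$, this arrow joins the roots of two blocks. Both types contain the recursive rule $\oplus1\leadsto\ominus1$, so the arrow yields an edge between the first strands of the blocks.

The remaining edges of the path, including those at the two cores, come from "$;$". They become full dependencies between blocks. ∎

**Claim 8.** *If the instance is clean and $W$ is large, then $H''$ is $\alpha$-parallel.*

*Proof.* A chain with a single task satisfies the inequality. Every longer chain lies in $H'$. There are two cases.

*Case $M<K$.* Each $M$-maximal task lies inside a block. A derivation of an edge between different blocks projects to a derivation of the corresponding edge of $H$. The blocks met by the chain therefore form a path in $H$. By Lemma 2(c), their total size is at most $L+O(K\log W)\le W^{1-\alpha}$. Since $\lceil|t|^{1-\alpha}\rceil\le|t|$, the inequality follows.

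*Case $M\ge K$.* Now only core blocks can be split. A split core consists of tasks of one size $s\ge K$, so it contributes at most
$$(L/s)\cdot2s^{1-\alpha}\le2L/K^\alpha .$$

Consider the modules that contain a task of the chain. Since edges point to the right, the part of the chain inside any subtree is contiguous. The chain can therefore enter both submodules $X$ and $Y$ only at a Chain or Test operation. There are $\ell-1$ Test operations, so the chain enters at most $\ell$ jobs, and each job has two Chain operations. Modules are nested $O(\log W)$ deep. Hence the chain enters $O(\ell\log W)$ modules and at most $\ell$ cores.

Each box is a "$\parallel$" tree of unsplit blocks, so it holds at most one task of the chain. Each module thus holds $O(1)$ tasks of the chain outside its submodules and split cores. Each of these tasks has size at most $|H'|=O(W^{1-0.1\alpha})$.

We have $K^\alpha=\Theta(W^{2\beta})$ and $|H'|^{1-\alpha}=O(W^{1-\alpha-2\beta})$. The sum over the chain is therefore at most
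$$2\ell L/K^\alpha+O\big(\ell\log W\cdot|H'|^{1-\alpha}\big)=O(W^{1-\alpha-\beta}\log W),$$
which is less than $W^{1-\alpha}$ for large $W$. ∎
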